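\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\sltwo}{\mathfrak{sl}(2,\R)}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title[Euler Operators and Symmetry Algebras of Cascades]{Euler Operators and Symmetry Algebras of Cascade Feedback Linearizable Control Systems}
\author{Claude}
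\date{Autonomous unpublished manuscript}

\begin{abstract}
Cascade feedback linearization of a control system with symmetry group $G$ requires a partial contact curve reduction that is linearizable by time-dependent static feedback. For reductions of codimension one and $\dim G=1$, Klotz found a necessary condition and, separately, a class of examples. We give a local necessary and sufficient condition in codimension one for every Lie group, in terms of a covariant Euler operator. For $\dim G=1$ we show that Klotz's class, subject to a nonvanishing condition, is complete up to gauge transformations. For every $s$, we also determine exactly which Lie algebras occur for linearizable reductions of codimension $s$. For $s=1$ they are the abelian algebras, the algebras of translations and dilations, and $\sltwo$. As applications, we prove one conjecture of Klotz and disprove two others.
\end{abstract}

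\maketitle
\tableofcontents

\section{Brief Background on Cascade Feedback Linearization}

\subsection{Introduction}
When does a symmetry group allow one to write down the trajectories of a nonlinear control system without integration? Vassiliou's theory of cascade feedback linearization \cite{V}, which builds on \cite{DTV}, gives one answer. If the quotient by the group $G$ is linearizable, then the system consists of chains of integrators together with an equation on $G$. The right-hand side of that equation is a function $p$ with values in the Lie algebra $\g$. One then prescribes all but $s$ of the chains as generic functions of time, and asks whether the remaining system is linearizable. This is a \emph{reduction of codimension $s$}.

Klotz \cite{K21} studied this last step for $s=1$ and $\dim G=1$. His Theorem 17 gives a necessary condition on the truncated Euler operator of $p$. His Theorem 18 gives an explicit class of functions $p$ with linearizable reductions. The journal version \cite{K23} has necessary conditions for abelian groups, again with $s=1$. Clelland, Klotz and Vassiliou \cite{CKV} showed that a linearizable reduction yields a linearizable partial prolongation, and Klotz and Vassiliou \cite{KV} studied when quotients are linearizable. L\'evine \cite{L} treated linearization by prolongation without symmetry. Questions 1 and 2 of \cite{K21} ask for necessary and sufficient conditions on the unreduced function $p$, and for an extension to larger groups. To our knowledge they have remained open.

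We prove the following. All objects are smooth and all statements are local.
\begin{itemize}
\item A Lie algebra $\g$ occurs for some linearizable reduction of codimension $s$ if and only if $c(\g)\le s$, where $c(\g)$ is defined algebraically by chains of ideals (Theorem \ref{T:algebra}). For nilpotent $\g$ it is the derived length. For simple $\g$ it is the least codimension of a proper subalgebra.
\item For $s=1$ and arbitrary $G$, linearizability of the reduction is equivalent to four explicit conditions on $\g$ and the unreduced function $p$ (Theorem \ref{T:main}). The reduced systems have a normal form (Corollary \ref{C:normal}).
\item For $s=1$ and abelian $G$, every $p$ with a linearizable reduction has the form in Klotz's Theorem 18, up to a total derivative (Theorem \ref{T:abelian}).
\item For $\dim G=1$, a linearizable reduction of any codimension, or a linearizable partial prolongation, yields a linearizable reduction of codimension one (Theorem \ref{T:one}).
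\end{itemize}
The last result proves Conjecture 4 of \cite{K21}, and Conjecture 3 when $\dim G=1$. We show by examples that Conjectures 3 and 5 are false in general.

The rest of this section fixes definitions and introduces the examples. Section 2 concerns the Lie algebra $\g$, and Section 3 concerns the function $p$.

\subsection{Contact Sub-connections and Their Reductions}
An \textbf{extended static feedback transformation} (ESFT) of a control system $\dot x=F(t,x,u)$ is a local diffeomorphism $(t,x,u)\mapsto(t,\varphi(t,x),\psi(t,x,u))$. Let $J^\kappa$ have coordinates $t$ and $z^i_l$, where $1\le i\le m$, $0\le l\le\sigma_i$ and $\sigma_i\ge1$. We call $z^i$ a \textbf{chain} of order $\sigma_i$. The \textbf{Brunovsk\'y normal form} on $J^\kappa$ is the system $\dot z^i_l=z^i_{l+1}$, $l<\sigma_i$, with controls $z^i_{\sigma_i}$.

A system is \textbf{ESFL} at a point if an ESFT takes it to a Brunovsk\'y normal form near that point. It is \textbf{EDFL} if it becomes ESFL after a dynamic compensator is attached.

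Functions on the infinite jet space $J^\infty$ depend on finitely many coordinates. Open subsets of $J^\infty$ are unions of preimages of open subsets of finite jet spaces. The truncated and full total derivatives are
\[
\sD_t=\partial_t+\sum_i\sum_{l<\sigma_i}z^i_{l+1}\partial_{z^i_l},
\qquad
D_t=\partial_t+\sum_i\sum_{l\ge0}z^i_{l+1}\partial_{z^i_l}.
\]
Let $G$ be a Lie group of dimension $r\ge1$, which we may take to be simply connected. We regard $\g$ as the algebra of right-invariant vector fields on $G$. A $\g$-valued function on a jet space is then a vector field on the product of that space with $G$.

\begin{defn}[\cite{V}]
The \textbf{contact sub-connection} defined by a $\g$-valued function $p$ on an open subset of $J^\kappa$ is the control system
\[
\{X,\partial_{z^1_{\sigma_1}},\dots,\partial_{z^m_{\sigma_m}}\},\qquad X=\sD_t+p,
\]
on $J^\kappa\times G$. A \textbf{partial prolongation} of it has the same $p$ and orders $\sigma_i'\ge\sigma_i$.
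\end{defn}

Here and below, braces around vector fields denote their span. The system is invariant under right translations, so being ESFL at a point does not depend on the component of the point in $G$. A \textbf{gauge transformation} is a map $g\mapsto ag$, where $a$ is a $G$-valued function on the jet space. If $a$ depends only on time and the states, this is an ESFT between contact sub-connections.

\begin{defn}\label{D:red}
Keep $s$ of the chains, $1\le s\le m$, and denote the others by $w$. Substituting $w=f(t)$ in $p$ gives a contact sub-connection with $s$ chains for each smooth $f$. This family is a \textbf{partial contact curve reduction of codimension $s$}.

The reduction is \textbf{ESFL on} an open set $U\subset J^\infty$ if, for every point of $U$ and every $f$ whose jet passes through its $(t,w)$-coordinates, the reduced system is ESFL at the image of that point. The reduction is \textbf{ESFL} if this holds for some nonempty $U$.
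\end{defn}

This is the meaning we give to the genericity of $f$ in \cite{K21,CKV}. A $G$-invariant system with $m$ controls is \textbf{cascade feedback linearizable} (CFL) with respect to $G$ if an equivariant ESFT takes it to a contact sub-connection that has an ESFL reduction of codimension $s<m$.

We will return to the following examples.

\begin{ex}\label{E:trunc}
Take $G=\R$, two chains $z,w$ of order one, and $p=w_1z_0+z_1^2$.
\end{ex}

\begin{ex}\label{E:heis}
Let $G$ be the Heisenberg group, with right-invariant fields $R_1=\partial_{\epsilon_1}$, $R_2=\partial_{\epsilon_2}+\epsilon_1\partial_{\epsilon_3}$, $R_3=\partial_{\epsilon_3}$. Take chains $z^1,z^2,w$ of orders $1,2,1$, and
\[
p=z^1_0R_1+z^2_0R_2+(w_1)^2R_3.
\]
\end{ex}

\begin{ex}\label{E:cone}
The arc length system is
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=\sqrt{u_1^2+u_2^2},\qquad u\neq0.
\]
\end{ex}

\subsection{ESF Linearizable Systems}
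For a control system put $X=\partial_t+F\cdot\partial_x$. Let $\Pi^k$ be the span of the fields $\mathrm{ad}_X^j\partial_{u^i}$ with $j\le k$. The following is the criterion of Jakubczyk and Respondek \cite{JR}. We recall its proof because we need the time-dependent version.

\begin{prop}\label{P:JR}
A system with $m$ controls is ESFL at a point if and only if, near that point, every $\Pi^k$ is integrable of constant rank, $\rank\Pi^1=2m$, and $\Pi^k=\ker dt$ for large $k$.
\end{prop}

\begin{proof}
In a Brunovsk\'y normal form, $\Pi^k$ is spanned by the $\partial_{z^i_l}$ with $l\ge\sigma_i-k$. These bundles are integrable, so they do not change when a section of $\Pi^0$ is added to $X$. An ESFT preserves $t$, $\Pi^0$, and $X$ modulo $\Pi^0$. This proves necessity.

Conversely, let $\Xi^k$ be the annihilator of $\Pi^k$, and let $\Xi^{-1}$ be the cotangent bundle. For sections $\theta$ of $\Xi^k$ and $Y$ of $\Pi^k$ we have $(\mathcal L_X\theta)(Y)=-\theta([X,Y])$. Hence $\mathcal L_X$ induces injective bundle maps $\Xi^k/\Xi^{k+1}\to\Xi^{k-1}/\Xi^k$. The map for $k=0$ is bijective, since $\rank\Pi^1=2m$.

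Choose first integrals whose differentials frame the last nonzero quotient. Apply $X$, complete the result by first integrals to a frame of the preceding quotient, and repeat. Together with $t$, the functions obtained are Brunovsk\'y coordinates. All but the last $m$ are first integrals of $\Pi^0$, so the change of coordinates is an ESFT.
\end{proof}

\section{Symmetry Algebras of ESFL Reductions}

It is suggested in \cite[Section 4.7]{K21} that the algebraic structure of $G$ has little bearing on cascade linearizability. In this section we show that it determines exactly which codimensions are possible.

\subsection{Elementary Lie Algebras}

\begin{defn}\label{D:c}
Let $d\ge1$. A real Lie algebra is \textbf{$d$-elementary} if either
\begin{enumerate}
\item[(a)] it embeds in $\gl(d,\R)\ltimes(\R^d)^N$ for some $N$, where $\gl(d,\R)$ acts in the standard way on each copy of $\R^d$; or
\item[(b)] it is semisimple and has a subalgebra of codimension $d$ that contains no nonzero ideal.
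\end{enumerate}
The \textbf{cascade number} $c(\g)$ is the least value of $d_1+\dots+d_n$ over all chains $\g=\fk_0\supset\dots\supset\fk_n=0$ of ideals of $\g$ in which $\fk_{i-1}/\fk_i$ is $d_i$-elementary.
\end{defn}

The next lemma replaces the maximal subalgebras, which may form continuous families, by finitely many ideals. It adapts Gasch\"utz's notion of a crown; see \cite{T} for Lie algebras and \cite{H} for subalgebras of codimension one.

\begin{lem}\label{L:crown}
For every finite-dimensional real Lie algebra $\fk\ne0$ there is a finite set of pairs $(\fn,d)$ with these properties.
\begin{enumerate}
\item Each $\fn$ is a proper ideal invariant under all derivations of $\fk$, and $\fk/\fn$ is $d$-elementary.
\item Each maximal subalgebra of codimension $d$ contains $\fn$ for some pair $(\fn,d)$.
\end{enumerate}
If $\fk$ is nilpotent, the single pair $([\fk,\fk],1)$ suffices.
\end{lem}

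\begin{proof}
Let $\fm$ be a maximal subalgebra of codimension $d$, and let $\mathfrak c$ be the largest ideal of $\fk$ inside $\fm$. If $\fk/\mathfrak c$ is semisimple, assign to $\fm$ the pair $(\mathfrak c,d)$. Such ideals $\mathfrak c$ contain the radical, so there are finitely many.

Otherwise $\bar\fk=\fk/\mathfrak c$ has a minimal ideal $V$ that is abelian. Put $\bar\fm=\fm/\mathfrak c$. By maximality, $\bar\fk=\bar\fm+V$. The centralizer of $V$ in $\bar\fm$ is therefore an ideal of $\bar\fk$, so it is zero. It contains $\bar\fm\cap V$. Thus $\dim V=d$ and
\[
\bar\fk=\bar\fm\ltimes V\subset\gl(V)\ltimes V.
\]
Consider all homomorphisms $\fk\to\gl(V)\ltimes V$ whose linear part is the given representation on $V$. Let $\fn_V$ be the intersection of their kernels. Then $\fn_V\subset\mathfrak c$. Finitely many of the kernels already have intersection $\fn_V$, so $\fk/\fn_V$ embeds in some $\gl(V)\ltimes V^N$. Assign to $\fm$ the pair $(\fn_V,d)$. It depends only on the isomorphism class of $V$, which is a composition factor of the adjoint module. By the Jordan--H\"older theorem there are finitely many such pairs.

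The group $\mathrm{Aut}(\fk)$ permutes the finitely many ideals constructed. Its identity component fixes each of them, so each is invariant under derivations. Finally, every maximal subalgebra of a nilpotent algebra is an ideal of codimension one, and so contains $[\fk,\fk]$.
\end{proof}

\subsection{Realizations on Brunovsk\'y Normal Forms}

\begin{defn}
A \textbf{realization of $\g$ in $s$ variables} is a local action of $G$ by ESFTs that preserve a Brunovsk\'y normal form with $s$ chains, such that no nonzero element of $\g$ has a generator vanishing on a nonempty open set. It is \textbf{free} if the action on the manifold of time and states is locally free.
\end{defn}

The symmetries of Brunovsk\'y normal forms are described in \cite{GSW}. Write $y^i$ for the chains, identify $\xi\in\g$ with its generator, and put $\eta^i_\xi=\xi(y^i_0)$. The usual prolongation formula \cite{O} reads
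\begin{equation}\label{prolong}
\xi(y^i_l)=D_t^l\eta^i_\xi .
\end{equation}
If every chain is lengthened by the same amount, the action prolongs to a realization given by the same formula. The next lemma is a form of the stabilization theorem of Ovsiannikov and Olver \cite{O}.

\begin{lem}\label{L:free}
Every realization becomes free after prolongation and restriction to an open set.
\end{lem}

\begin{proof}
For $x\in J^\infty$, let $\fs_n(x)$ be the space of $\xi\in\g$ with $D_t^l\eta^i_\xi(x)=0$ for all $i$ and all $l\le n$. Choose $n$ and $x_0$ to minimize its dimension. Near $x_0$ this dimension is constant, and $\fs_n=\fs_{n+1}$.

Let $\xi_a$ be a basis of $\g$, and let $\sum\lambda^a(x)\xi_a$ be a section of $\fs_n$. Then $\sum\lambda^aD_t^l\eta^i_{\xi_a}=0$ for $l\le n+1$. Applying $D_t$ to the equations with $l\le n$ shows that $\sum(D_t\lambda^a)\xi_a$ is again a section.

Write $\fs_n(x)$ as the graph of a linear map $L(x)$ from $\fs_n(x_0)$ to a fixed complement. The values of $D_tL$ lie both in that complement and in $\fs_n(x)$. Hence $D_tL=0$, and $L$ is constant. Every $\xi\in\fs_n(x_0)$ therefore has $\eta_\xi=0$ near $x_0$, so $\xi=0$. The $n$th prolongation is thus free near $x_0$.
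\end{proof}

The following construction uses the cocycle of the Krasner--Kaloujnine embedding \cite{KK}.

\begin{lem}\label{L:ext}
Let $\fk$ be a $d$-elementary ideal of $\g$. Suppose that $\g/\fk$ has a realization in $s$ variables, where $s=0$ is allowed if $\fk=\g$. Then $\g$ has a realization in $s+d$ variables.
\end{lem}

\begin{proof}
We use left actions. Let $K$ be the connected normal subgroup with Lie algebra $\fk$. There is a local action $(t,y)\mapsto(t,k\cdot_ty)$ of $K$ on an open subset of $\R\times\R^d$ in which no nonzero element of $\fk$ has a generator vanishing on an open set. In case (a) of Definition \ref{D:c}, use
\[
(A,b_1,\dots,b_N)\cdot_ty=Ay+b_1+tb_2+\dots+t^{N-1}b_N.
\]
In case (b), use the local homogeneous space of the given subalgebra.

By Lemma \ref{L:free}, we may assume that the realization of $\g/\fk$ is free. Let $x$ denote its states and $u$ its controls. Its manifold of time and states is locally the product of $G/K$ with a cross-section, and $t$ is invariant. So there is an equivariant map $\rho(t,x)\in G/K$ for which $(t,\rho)$ is a submersion.

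Choose a local section $\varsigma:G/K\to G$ through the identity, and put
\[
\chi(g,\bar g)=\varsigma(g\bar g)^{-1}g\,\varsigma(\bar g)\in K.
\]
Since $\chi(g'g,\bar g)=\chi(g',g\bar g)\chi(g,\bar g)$, the formula
\[
g\cdot(t,x,y)=\big(g\cdot(t,x),\ \chi(g,\rho(t,x))\cdot_ty\big)
\]
defines a local action. Regard $y$ as $d$ new chains of order one. The total derivative of the transformed $y$ is a function of $(t,x,u,y,\dot y)$. Hence the action extends to ESFTs that preserve the enlarged Brunovsk\'y normal form.

Suppose that the generator of $\xi$ vanishes on an open set. Its $(x,u)$-component shows that $\xi\in\fk$. Its $y$-component is then the generator of $\mathrm{Ad}_{\varsigma(\rho)^{-1}}\xi$, and this vanishes on an open set of triples $(t,\rho,y)$. Fixing $\rho$ gives $\xi=0$.
\end{proof}

\subsection{The Least Codimension of an ESFL Reduction}

\begin{thm}\label{T:algebra}
For a Lie group $G$ of positive dimension and an integer $s\ge1$, the following are equivalent.
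\begin{enumerate}
\item[(i)] $c(\g)\le s$.
\item[(ii)] Some contact sub-connection with group $G$ and $s$ chains is ESFL at a point.
\item[(iii)] Some contact sub-connection with group $G$ and more than $s$ chains has an ESFL reduction of codimension $s$.
\end{enumerate}
\end{thm}

\begin{proof}
A reduced system is a contact sub-connection, so (iii) implies (ii). For the converse, add a chain on which $p$ does not depend.

\emph{(i) implies (ii).} Adding chains in the same way, we may assume that $s=c(\g)$. Take a minimizing chain of ideals and apply Lemma \ref{L:ext} to $\g/\fk_1,\g/\fk_2,\dots$ in turn. This gives a realization of $\g$ in $s$ variables. Make it free by Lemma \ref{L:free}, and prolong once more. The tangent spaces of the orbits then meet $\Pi^1$ trivially.

By freeness, there is an ESFT to coordinates $(t,\bar x,g,\bar u)$, with states $(\bar x,g)$, in which the transformations of $G$ are the right translations of $g$. By invariance,
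\[
X=\partial_t+\bar F(t,\bar x,\bar u)\cdot\partial_{\bar x}+p(t,\bar x,\bar u)
\]
with $p$ valued in $\g$. The invariant fields $\mathrm{ad}_X^j\partial_{\bar u^i}$ project to the corresponding fields of the quotient system $\dot{\bar x}=\bar F$. Restrict to an open set where the bundles $\bar\Pi^k$ of the quotient have constant rank. They are integrable and exhaust $\ker dt$, because the $\Pi^k$ do. Also $\rank\bar\Pi^1=2s$. By Proposition \ref{P:JR} the quotient is ESFL; this is an instance of a result in \cite{KV}. Putting the quotient in Brunovsk\'y normal form exhibits our ESFL system as a contact sub-connection with $s$ chains.

\emph{(ii) implies (i).} Let $y^i_l$, $0\le l\le n_i$, be Brunovsk\'y coordinates for the whole system. The generators of the $G$-action satisfy \eqref{prolong} and preserve each $\Pi^k$. No nonzero generator vanishes anywhere. Since $y^i_0$ is a first integral of $\Pi^{n_i-1}$, so is $\eta^i_\xi$. Thus
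\begin{equation}\label{triang}
\eta^i_\xi\ \text{ depends only on $t$ and the $y^{i'}_l$ with }l\le n_{i'}-n_i.
\end{equation}
Group the chains into blocks $I_1,\dots,I_b$ of equal order, the longest first.

Let $\fk\neq0$ be an ideal of $\g$, and let $W$ be a nonempty open set. Let $I_j$ be the first block such that some $\eta^i_\xi$, with $i\in I_j$ and $\xi\in\fk$, is not identically zero on $W$. For $x\in W$ put $\ev_x(\xi)=(\eta^i_\xi(x))_{i\in I_j}$. Let $e\ge1$ be the largest rank of $\ev_x$ on $\fk$. Define
\[
\wt(\fk,W)=e+|I_{j+1}|+\dots+|I_b|,\qquad \wt(0,W)=0.
\]
We claim that some pair $(\fn,d)$ from Lemma \ref{L:crown} and some nonempty open $W'\subset W$ satisfy
\begin{equation}\label{drop}
\wt(\fn,W')\le\wt(\fk,W)-d.
\end{equation}

Shrink $W$ so that the rank is $e$ everywhere. On $W$, the elements of $\fk$ have no components along the chains in earlier blocks. So \eqref{triang} gives, for $\xi,\zeta\in\fk$ and $i\in I_j$,
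\[
\eta^i_{[\xi,\zeta]}=\sum_{i'\in I_j}\left(\eta^{i'}_\xi\frac{\partial\eta^i_\zeta}{\partial y^{i'}_0}-\eta^{i'}_\zeta\frac{\partial\eta^i_\xi}{\partial y^{i'}_0}\right).
\]
Hence the kernel of $\ev_x$ is a subalgebra of $\fk$ of codimension $e$. It lies in a maximal subalgebra $\fm$ of some codimension $d\le e$, and $\ev_x$ has rank $e-d$ on $\fm$. By Lemma \ref{L:crown}, the finitely many closed sets
\[
\{x\in W:\ \rank(\ev_x|_{\fn})\le e-d\}
\]
cover $W$. One of them has a nonempty interior $W'$, and for that pair $d\le e$. If $\ev_x|_\fn$ is not identically zero on $W'$, then \eqref{drop} follows from the definition. Otherwise $\wt(\fn,W')\le|I_{j+1}|+\dots+|I_b|$, and \eqref{drop} follows from $d\le e$.

Since $\fn$ is invariant under the derivations of $\fk$, it is an ideal of $\g$. Starting from $\g$, whose weight is at most $s$, we may therefore iterate \eqref{drop} until we reach the zero ideal. The resulting chain has $\sum d_i\le s$.
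\end{proof}

For $r\ge2$, let $\fd_r=\R\ltimes\R^{r-1}$ be the algebra of dilations and translations of $\R^{r-1}$. Its bracket has the form $[\xi,\zeta]=\alpha(\xi)\zeta-\alpha(\zeta)\xi$ for a nonzero linear form $\alpha$. In particular, every subspace of $\fd_r$ is a subalgebra.

\begin{cor}\label{C:values}
\begin{enumerate}
\item $c(\g)=1$ if and only if $\g$ is abelian, $\fd_r$, or $\sltwo$.
\item If $\g$ is nilpotent, then $c(\g)$ is its derived length.
\item If $\g$ is simple, then $c(\g)$ is the least codimension of a proper subalgebra.
\end{enumerate}
\end{cor}

\begin{proof}
(1) A subalgebra of $\gl(1,\R)\ltimes\R^N=\fd_{N+1}$ is abelian or isomorphic to some $\fd_r$, and all of these occur. By Lie's classification of actions on the line \cite{O}, a real Lie algebra with a subalgebra of codimension one containing no nonzero ideal is $\R$, $\fd_2$ or $\sltwo$. Only the last is semisimple, and it has such a subalgebra.

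(2) The derived series has $1$-elementary quotients, which gives the upper bound. For the lower bound, take $s=c(\g)$ and run the proof that (ii) implies (i) with the pairs $([\fk,\fk],1)$. It produces the derived series in at most $s$ steps.

(3) The only chain is $\g\supset0$, and case (b) of Definition \ref{D:c} gives the stated number. In case (a), $\g$ acts faithfully on $\R^d$. The annihilator of a suitable vector is then a proper subalgebra of codimension at most $d$, so case (a) gives nothing smaller.
\end{proof}

The list in (1) is also Lie's list of algebras acting on the plane with one-dimensional orbits \cite{O}. The lower bound in (2) is related to the bound of Epstein and Thurston \cite{ET} for nilpotent groups acting on manifolds.

By Theorem \ref{T:algebra}, a system that is CFL with respect to $G$ has more than $c(\g)$ controls. For instance, no system with two controls is CFL with respect to $SO(3)$, $SE(2)$ or the Heisenberg group.

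Now recall Example \ref{E:heis}. Its bundle $\Pi^1$ contains $\partial_{w_1}$ and $\partial_{w_0}+2w_1R_3$, but not $R_3$. So the system is nowhere ESFL. Setting $w=f(t)$ gives
\[
\dot\epsilon_1=z^1_0,\qquad\dot\epsilon_2=z^2_0,\qquad\dot\epsilon_3=\epsilon_1z^2_0+\dot f^2.
\]
Where $z^2_0\neq0$, the functions $\epsilon_2,\epsilon_3$ and their first three derivatives are Brunovsk\'y coordinates. Thus there is an ESFL reduction of codimension two. By Theorem \ref{T:algebra} and Corollary \ref{C:values}, there is none of codimension one, for any choice of Brunovsk\'y coordinates on the quotient. Conjecture 3 of \cite{K21} asserts that an ESFL reduction of higher codimension forces one of codimension one. It is therefore false.

\section{Cascade Feedback Linearization and the Covariant Euler Operator}

In Sections 3.1--3.3 we keep one chain $z$, of order $\sigma$, and denote the other chains by $w$.

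\subsection{Covariant Euler Operator}
On $J^\infty\times G$ put $X_\infty=D_t+p$. For a $\g$-valued function $\xi$ put
\[
\nabla\xi=[X_\infty,\xi]=D_t\xi+[p,\xi].
\]

\begin{defn}
The \textbf{covariant Euler operator} of $p$ and its \textbf{momenta} are
\[
\E=\sum_{j\ge0}(-\nabla)^j\frac{\partial p}{\partial z_j},
\qquad
P_k=\sum_{j>k}(-\nabla)^{j-k-1}\frac{\partial p}{\partial z_j}\quad(k\ge0).
\]
We write $Y_k=\partial_{z_k}+P_k$ and $\delta_k\xi=[Y_k,\xi]=\partial\xi/\partial z_k+[P_k,\xi]$.
\end{defn}

For abelian $G$, $\E$ is the ordinary Euler--Lagrange expression of $p$ with respect to $z$. In general $P_k=0$ for $k\ge\sigma$, and $\delta_k\E=0$ for $k>2\sigma$. With $Y_{-1}=P_{-1}=\E$, we have $P_{k-1}=\partial p/\partial z_k-\nabla P_k$. Equivalently,
\begin{equation}\label{rec}
[X_\infty,Y_k]=-Y_{k-1}\qquad(k\ge0).
\end{equation}
This is a covariant and untruncated version of the recursion in \cite[Section 4.4]{K21}.

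The fields $Y_k$ are determined by \eqref{rec} and by the requirement that $Y_k=\partial_{z_k}$ for large $k$. A gauge transformation $a$ therefore carries them to the fields $Y_k$ of the transformed function $p$. In particular it carries $\E$, $\nabla^j\E$ and $\delta_k\E$ to their images under $\mathrm{Ad}_a$.

The descent in the next proof is a standard argument for the variational bicomplex \cite{A}.

\begin{lem}\label{L:gauge}
Near a point of $J^\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\delta_k\E=0$ for all $k\ge1$.
\item[(b)] $[Y_j,Y_k]=0$ for all $j,k\ge0$.
\item[(c)] A gauge transformation depending on $t,z_0,\dots,z_{\sigma-1}$ and finitely many derivatives of $w$ takes $p$ to a function $q$ that is independent of $z_k$ for all $k\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $F_{j,k}=[Y_j,Y_k]$ for $j,k\ge-1$. These functions are $\g$-valued, and only finitely many are nonzero. The Jacobi identity and \eqref{rec} give
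\begin{equation}\label{bianchi}
\nabla F_{j,k}=-F_{j-1,k}-F_{j,k-1}\qquad(j,k\ge0).
\end{equation}
Assume (a), so that $F_{-1,k}=0$ for $k\ge1$. If (b) fails, let $N$ be the largest value of $j+k$ with $j,k\ge0$ and $F_{j,k}\not\equiv0$. The equations \eqref{bianchi} with $j+k=N+1$ give
\[
0=F_{-1,N+1}=-F_{0,N}=F_{1,N-1}=\dots=\pm F_{N,0}.
\]
This is a contradiction, so (b) holds.

Assume (b). Taking $j\ge\sigma$ shows that the $P_k$ do not depend on $z_j$ for $j\ge\sigma$. Regard $t$ and the derivatives of $w$ as parameters. By the Frobenius theorem, $Y_0,\dots,Y_{\sigma-1}$ have an integral manifold $g=a^{-1}$, where $a$ is a smooth function of $z_0,\dots,z_{\sigma-1}$ and the parameters. Its right translates are also integral manifolds. So the gauge transformation $a$ takes every $Y_k$, $k\ge0$, to $\partial_{z_k}$. Then \eqref{rec} gives $\partial q/\partial z_k=0$ for $k\ge1$, which is (c).

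Finally, a function $q$ as in (c) has $P_k=0$ and $\E=\partial q/\partial z_0$. It satisfies (a), and (a) is gauge invariant.
\end{proof}

\subsection{Necessity and Sufficiency for ESFL Reductions}
We first treat the functions produced by Lemma \ref{L:gauge}.

\begin{lem}\label{L:flag}
Consider a contact sub-connection with one chain and $p=q(t,z_0)$. Let $\g_k$ be the span of $\E,\nabla\E,\dots,\nabla^{k-1}\E$. The system is ESFL at a point if and only if, locally, each $\g_k$ with $1\le k\le r$ is a $k$-dimensional subalgebra that depends only on $t$.
\end{lem}

\begin{proof}
We have $\Pi^k=\{\partial_{z_{\sigma-k}},\dots,\partial_{z_\sigma}\}$ for $k\le\sigma$, and $\Pi^{\sigma+1}=\Pi^\sigma\oplus\g_1$. Suppose that $\Pi^{\sigma+k}=\Pi^\sigma\oplus\g_k$ and $\dim\g_k=k$. This bundle is integrable exactly when $\g_k$ is a subalgebra that is independent of the $z_j$. In that case choose a basis $b_1(t),\dots,b_k(t)$ of $\g_k$. Both $\Pi^{\sigma+k+1}$ and $\g_{k+1}$ are then obtained by adjoining the vectors
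\begin{equation}\label{next}
[X,b_i]=\dot b_i+[q,b_i]=\nabla b_i.
\end{equation}
So $\Pi^{\sigma+k+1}=\Pi^\sigma\oplus\g_{k+1}$. In an ESFL system with one control, the rank of $\Pi^k$ grows by one at each step until $\Pi^k=\ker dt$. The lemma now follows from Proposition \ref{P:JR} by induction on $k$.
\end{proof}

We can now prove the criterion for codimension one. Let $B$ denote the Killing form.

\begin{thm}\label{T:main}
Let $G$ be any Lie group of dimension $r\ge1$. The codimension one reduction that keeps the chain $z$ is ESFL on an open set $U\subset J^\infty$ if and only if the following hold at every point of $U$:
\begin{enumerate}
\item $\delta_k\E=0$ for $1\le k\le2\sigma$;
\item $\E\wedge\delta_0\E=0$;
\item $\E\wedge\nabla\E\wedge\dots\wedge\nabla^{r-1}\E\ne0$;
\item $\g$ is abelian, or $\g\cong\fd_r$, or else $\g\cong\sltwo$ and $B(\E,\E)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
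Substituting $w=f(t)$ commutes with $D_t$, with each $\partial_{z_k}$, and with the bracket of $\g$. It therefore commutes with the formation of every expression in (1)--(4). By Borel's lemma, every point of $U$ lies over the jet of some $f$. So it suffices to treat a system with one chain and no variables $w$. Note also that (1)--(4) are gauge invariant.

\emph{Necessity.} Suppose that the system is ESFL at a point. We show by descending induction on $j\le\sigma$ that $P_j$ is independent of $z_l$ for $l\ge\sigma$, and that $Y_j,\dots,Y_\sigma$ commute and span $\Pi^{\sigma-j}$. This is clear for $j=\sigma$.

Suppose that it holds down to some $j\ge1$. Then $\sD_tP_i=D_tP_i$ for $i\ge j$. Hence $P_{j-1}$ has order at most $\sigma$, and $[X,Y_i]=-Y_{i-1}$ for $j\le i\le\sigma$. So $\Pi^{\sigma-j+1}=\{Y_{j-1},\dots,Y_\sigma\}$. This bundle is integrable and contains no nonzero vector tangent to $G$. The brackets of the $Y_i$ are tangent to $G$, so they vanish. In particular $\partial P_{j-1}/\partial z_\sigma=[Y_\sigma,Y_{j-1}]=0$. This completes the induction.

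Thus condition (b) of Lemma \ref{L:gauge} holds. We obtain (1), and after an ESFT we may assume that $p=q(t,z_0)$. Lemma \ref{L:flag} now gives (3). It also gives (2), since $\g_1$ is independent of $z_0$. By Theorem \ref{T:algebra} and Corollary \ref{C:values}, $\g$ is one of the algebras listed in (4).

Let $\g=\sltwo$. Its two-dimensional subalgebras are exactly the planes $\nu^\perp$ with $\nu\neq0$ and $B(\nu,\nu)=0$. Write $\g_2=\nu(t)^\perp$. Then
\[
B(\nu,\nu)=B(\nu,\E)=B(\nu,\nabla\E)=0,\qquad B(\nu,\nabla^2\E)\ne0.
\]
Since $D_tB(\xi,\zeta)=B(\nabla\xi,\zeta)+B(\xi,\nabla\zeta)$, it follows that
\[
B(\nabla\nu,\nu)=B(\nabla\nu,\E)=0,\qquad B(\nabla\nu,\nabla\E)\neq0.
\]
So $B(\nabla\nu,\cdot)$ is a nonzero linear form on the plane $\g_2$ that annihilates both $\nu$ and $\E$. These vectors are therefore proportional, and $B(\E,\E)=0$.

\emph{Sufficiency.} By (1) and Lemma \ref{L:gauge}, we may assume that $p=q(t,z_0)$. By (3), $\dim\g_k=k$. By (4), every $\g_k$ is a subalgebra. Indeed, in the first two cases every subspace is a subalgebra. In the third, differentiating $B(\E,\E)=0$ shows that $\g_2=\E^\perp$.

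By (2), $\g_1$ depends only on $t$. Suppose that $\g_k$ does, and let $b_i(t)$ be a basis. Then $\g_{k+1}$ is spanned by the $b_i$ and the vectors \eqref{next}. These depend only on $(t,z_0)$, and
\[
\partial_{z_0}\nabla b_i=[\E,b_i]\in\g_k.
\]
So $\g_{k+1}$ also depends only on $t$. Lemma \ref{L:flag} completes the proof.
\end{proof}

\begin{cor}\label{C:normal}
A contact sub-connection with one chain is ESFL at a point if and only if $\g$ is abelian, $\fd_r$ or $\sltwo$, and a local gauge transformation depending on time and the states takes $p$ to
\[
\phi(t,z_0)\,b(t),\qquad \frac{\partial\phi}{\partial z_0}\ne0,\qquad b\wedge\dot b\wedge\dots\wedge b^{(r-1)}\ne0.
\]
Here $\phi$ is scalar, $b$ is a curve in $\g$, and $B(b,b)=0$ in the case of $\sltwo$.
\end{cor}

\begin{proof}
If the system is ESFL, take $p=q(t,z_0)$ and write $\g_1=\R\,b(t)$. Then $q=b_0(t)+\phi\,b$ with $\partial\phi/\partial z_0\neq0$. A gauge transformation depending only on $t$ removes $b_0$, and replaces $b$ by a conjugate curve.

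Now let $p=\phi\,b$. If $\g_k$ is a subalgebra with basis $b,\dots,b^{(k-1)}$, then \eqref{next} shows that $\g_{k+1}$ is spanned by $b,\dots,b^{(k)}$. By Lemma \ref{L:flag}, the system is ESFL exactly when these osculating spaces form a complete flag of subalgebras. The stated conditions on $\g$ and $b$ imply this, as in the proof of sufficiency above. Conversely, they follow from it together with condition (4).
\end{proof}

For example, let
\[
p=z_0\begin{pmatrix}w_0&-w_0^2\\1&-w_0\end{pmatrix}\in\sltwo.
\]
By Corollary \ref{C:normal}, the reduction that keeps $z$ is ESFL where $w_1\neq0$.

Example \ref{E:trunc} shows why we use the full total derivative. There the truncated Euler operator with respect to $z$ equals $w_1$, so the necessary condition of \cite[Theorem 17]{K21} holds. However, $\E=w_1-2z_2$, so the reduction that keeps $z$ is not ESFL. The reduction that keeps $w$ has $\E=-z_1$, and it is ESFL where $z_1\ne0$.

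\subsection{The Explicit Form for Abelian Groups}
For abelian $G$, condition (1) can be solved on the original space $J^\kappa$. Define the commuting operators
\[
D_z=\sum_{l\ge0}z_{l+1}\partial_{z_l},\qquad D_w=D_t-D_z.
\]

\begin{thm}\label{T:abelian}
Let $G$ be abelian and let $x\in J^\infty$. Condition (1) of Theorem \ref{T:main} holds near $x$ if and only if, near the image of $x$ in $J^\kappa$,
\begin{equation}\label{form}
p=D_th+\sum_{l=0}^{\sigma}D_z^lA_l.
\end{equation}
Here $h$ and the $A_l$ are $\g$-valued functions on $J^\kappa$, $h$ is independent of the controls, and the $A_l$ are independent of $z_1,\dots,z_\sigma$. In that case
\begin{equation}\label{Eform}
\E=\sum_{l=0}^\sigma(-D_w)^l\frac{\partial A_l}{\partial z_0}.
\end{equation}
In particular, if $\dim G=1$, the reduction that keeps $z$ is ESFL on a neighborhood of $x$ if and only if $p$ has the form \eqref{form} and \eqref{Eform} is nonzero at $x$.
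\end{thm}

\begin{proof}
For abelian $G$, a gauge transformation adds a total derivative to $p$ and leaves $\E$ unchanged. Since $D_z=D_t-D_w$, the function \eqref{form} differs from $\sum(-D_w)^lA_l$ by a total derivative. This gives \eqref{Eform} and condition (1).

Conversely, assume (1). By Lemma \ref{L:gauge}, on a product of intervals around $x$ we have $p=D_tH+q$. Here $H$ is independent of $z_l$ for $l\ge\sigma$, and $q$ is independent of $z_l$ for $l\ge1$. Both may involve derivatives of $w$ that are not coordinates on $J^\kappa$, and we must remove these.

Let $\mathcal K$ be the space of finite sums $\sum_lD_z^lA_l$, where each $A_l$ depends on $t$, $z_0$ and finitely many derivatives of $w$. It contains $q$. It is preserved by $D_z$ and $D_w$, and hence by $D_t$. It is also preserved by differentiation, integration and substitution of constants in any one variable $w^i_l$, because these operations commute with $D_z$.

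Let $\tau_i$ be the order of the chain $w^i$. For $l\ge\tau_i$,
\[
0=\frac{\partial p}{\partial w^i_{l+1}}
=D_t\frac{\partial H}{\partial w^i_{l+1}}+\frac{\partial H}{\partial w^i_l}+\frac{\partial q}{\partial w^i_{l+1}}.
\]
The derivative $\partial H/\partial w^i_l$ vanishes for large $l$. By descending induction, it lies in $\mathcal K$ for all $l\ge\tau_i$. Let $h$ be obtained from $H$ by fixing each $w^i_l$ with $l\ge\tau_i$ at its value at $x$. Then $h$ is a function of time and the states of $J^\kappa$. Integrating in one variable at a time shows that $H-h\in\mathcal K$. Therefore
\[
p-D_th=D_t(H-h)+q=\sum_{l=0}^LD_z^lA_l
\]
for some $L$ and some $A_l$ as in the definition of $\mathcal K$.

The left side is a function on $J^\kappa$. So in each $A_l$ we may fix the variables $w^i_j$ with $j>\tau_i$ at their values at $x$. If $L>\sigma$, differentiating with respect to $z_L$ gives $\partial A_L/\partial z_0=0$, and the last term vanishes. Repeating this, we reach $L\le\sigma$, which proves \eqref{form}.

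The last assertion follows from Theorem \ref{T:main}, because (2) and (4) are automatic when $r=1$.
\end{proof}

The term $D_th$ is removed by an ESFT of the unreduced system. The remaining sum is the expression in \cite[Theorem 18]{K21}, with explicit dependence on $t$ allowed. Theorem \ref{T:abelian} is thus a converse to that theorem. It also identifies the nonvanishing condition that is implicit there. The term $D_th$ cannot be omitted from \eqref{form}. For $\sigma=2$, the function $p=z_1z_2+w_1z_0$ has $\E=w_1$, but in the sum the coefficient of $z_2$ cannot depend on $z_1$.

\subsection{Higher Codimension and Partial Prolongation}
We now take $\dim G=1$, with coordinate $\epsilon$ on $G$, and regard $p$ as a scalar. Write $\E_i$ for the Euler--Lagrange expression of $p$ with respect to the chain $z^i$.

\begin{lem}\label{L:one}
Suppose that a contact sub-connection with $\dim G=1$ is ESFL at a point. Then, for some $i$, the function $\E_i$ is nonzero and independent of $z^i_l$ for all $l\ge1$ over a neighborhood of that point.
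\end{lem}

\begin{proof}
The bundles $\Pi^j$ are invariant under translation in $\epsilon$. They project onto the bundles $\Pi^j_0$ spanned by the $\partial_{z^i_l}$ with $l\ge\sigma_i-j$, and the kernels have constant rank. Let $k\ge1$ be least with $\partial_\epsilon\in\Pi^k$.

The bundle $\Pi^{k-1}$ has a frame $\partial_{z^i_l}+\lambda^i_l\partial_\epsilon$, $l\ge\sigma_i-k+1$, with $\lambda^i_l$ independent of $\epsilon$ and $\lambda^i_{\sigma_i}=0$. By integrability these fields commute. So $\lambda^i_l=\partial h/\partial z^i_l$ for a function $h$ that is independent of the controls. Replace $\epsilon$ by $\epsilon-h$ and $p$ by $q=p-D_th$. Then $\Pi^j=\Pi^j_0$ for $j<k$.

With the convention $\partial_{z^i_{-1}}=0$, we have
\[
[\partial_{z^i_l},X]=\partial_{z^i_{l-1}}+\frac{\partial q}{\partial z^i_l}\,\partial_\epsilon.
\]
For $l\ge\sigma_i-k+2$ this bracket lies in $\Pi^{k-1}$, so $\partial q/\partial z^i_l=0$. The brackets with $l=\sigma_i-k+1\ge0$ span $\Pi^k$ modulo $\Pi^{k-1}$. Since $\partial_\epsilon\in\Pi^k$, one of them has $l=0$ and $\partial q/\partial z^i_0\ne0$ at the given point. For this $i$ we have $\sigma_i=k-1$, so $q$ is independent of $z^i_l$ for $l\ge1$. Hence $\E_i=\partial q/\partial z^i_0$ has the required properties.
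\end{proof}

\begin{thm}\label{T:one}
For a contact sub-connection with $\dim G=1$, the following are equivalent.
\begin{enumerate}
\item[(i)] It has an ESFL reduction of codimension one.
\item[(ii)] It has an ESFL reduction of some codimension.
\item[(iii)] It has a partial prolongation that is ESFL at some point.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (i) implies (ii). Suppose that a reduction is ESFL on $U$. Apply Lemma \ref{L:one} to the reduced systems. It shows that $U$ is covered by the finitely many locally closed sets
\[
C_i=\{x\in U:\ \E_i(x)\ne0,\ \ (\partial\E_i/\partial z^i_l)(x)=0\text{ for all }l\ge1\}.
\]
A locally closed set with empty interior is nowhere dense, so some $C_i$ has nonempty interior. Theorem \ref{T:main} gives (i) on that interior.

Partial prolongation does not change the $\E_i$. So Lemma \ref{L:one} and Theorem \ref{T:main} also show that (iii) implies (i).

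That (i) implies (iii) is a case of a result in \cite{CKV}; here is a direct argument. By Theorem \ref{T:main} and Lemma \ref{L:gauge}, we can write $p=D_tH+q$ locally as in the proof of Theorem \ref{T:abelian}, with $\partial q/\partial z_0\ne0$. The function $\epsilon-H$ has successive derivatives $q,D_tq,\dots,D_t^\sigma q$, and these are triangular in $z_0,\dots,z_\sigma$. Prolong the chains $w$ beyond every order that occurs in these $\sigma+2$ functions. Together with $t$ and the chains $w$, they are then Brunovsk\'y coordinates.
\end{proof}

The implication from (iii) to (i) is Conjecture 4 of \cite{K21}. The implication from (ii) to (i) is Conjecture 3 for $\dim G=1$.

Conjecture 5 of \cite{K21} asserts that every EDFL system with a control admissible symmetry group is CFL. Example \ref{E:cone} is a counterexample. It is a contact sub-connection for the group of translations in $x_3$. It is also EDFL, by the classical parametrization of arc length. Indeed, write $u=(v\cos\theta,v\sin\theta)$ with $v>0$, and prolong $\theta$ three times. Where $\dot\theta\ne0$, the functions
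\[
\theta,\qquad x_3-x_1\cos\theta-x_2\sin\theta
\]
and their first three derivatives are Brunovsk\'y coordinates.

Suppose that this system were CFL with respect to some group. It has three states and two controls, so the group has dimension one and the chains $z,w$ both have order one. Condition (1) of Theorem \ref{T:main} gives
\[
\partial^2p/\partial z_1^2=-\partial\E/\partial z_2=0
\]
on an open set. At a fixed time and state, the surface of velocities $(z_1,w_1,p)$ therefore contains line segments in distinct parallel planes $w_1=\text{const}$. But an ESFT acts affinely on velocities, so this surface is an affine image of a piece of a circular cone. All lines on such a cone pass through its vertex. This is a contradiction.

\subsection{Final Remarks and Open Questions}
Theorem \ref{T:main} answers Questions 1 and 2 of \cite{K21} for reductions of codimension one, and Theorem \ref{T:one} reduces every other codimension to that case when $\dim G=1$. When $s\ge2$ and $\dim G\geq2$, Theorem \ref{T:algebra} determines the possible Lie algebras, but it does not describe the possible functions $p$.

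\begin{Q}
For $s\ge2$, is there a normal form like that of Corollary \ref{C:normal}, adapted to a chain of ideals as in Definition \ref{D:c}?
\end{Q}

The obstruction $c(\g)$ does not depend on any choices. Theorem \ref{T:main}, like the results of \cite{K21}, refers to given Brunovsk\'y coordinates on the quotient.

\begin{Q}
Can one decide from the invariant system alone whether some choice of these coordinates satisfies the conditions of Theorem \ref{T:main}?
\end{Q}

\begin{thebibliography}{99}

\bibitem{A} I. M. Anderson, \emph{The Variational Bicomplex}, Utah State University, 1989.

\bibitem{CKV} J. N. Clelland, T. J. Klotz and P. J. Vassiliou, Dynamic feedback linearization of control systems with symmetry, \emph{SIGMA} 20 (2024), 058.

\bibitem{DTV} J. De Don\'a, N. Tehseen and P. J. Vassiliou, Symmetry reduction, contact geometry, and partial feedback linearization, \emph{SIAM J. Control Optim.} 56 (2018).

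\bibitem{ET} D. B. A. Epstein and W. P. Thurston, Transformation groups and natural bundles, \emph{Proc. London Math. Soc.} (3) 38 (1979).

\bibitem{GSW} R. B. Gardner, W. F. Shadwick and G. R. Wilkens, Feedback equivalence and symmetries of Brunowski normal forms, \emph{Contemp. Math.} 97 (1989).

\bibitem{H} K. H. Hofmann, Hyperplane subalgebras of real Lie algebras, \emph{Geom. Dedicata} 36 (1990).

\bibitem{JR} B. Jakubczyk and W. Respondek, On linearization of control systems, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.} 28 (1980).

\bibitem{K21} T. J. Klotz, \emph{Geometry of Cascade Feedback Linearizable Control Systems}, thesis, arXiv:2102.08521.

\bibitem{K23} T. J. Klotz, Geometry of cascade feedback linearizable control systems, \emph{Differential Geom. Appl.} 90 (2023).

\bibitem{KV} T. J. Klotz and P. J. Vassiliou, Quotients of invariant control systems, arXiv:2508.01038.

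\bibitem{KK} M. Krasner and L. Kaloujnine, Produit complet des groupes de permutations et probl\`eme d'extension de groupes III, \emph{Acta Sci. Math. (Szeged)} 14 (1951).

\bibitem{L} J. L\'evine, Differential flatness by pure prolongation: necessary and sufficient conditions, arXiv:2303.17761.

\bibitem{O} P. J. Olver, \emph{Equivalence, Invariants, and Symmetry}, Cambridge University Press, 1995.

\bibitem{T} D. A. Towers, Maximal subalgebras and chief factors of Lie algebras, \emph{J. Pure Appl. Algebra} 220 (2016).

\bibitem{V} P. J. Vassiliou, Cascade linearization of invariant control systems, \emph{J. Dyn. Control Syst.} 24 (2018).

\end{thebibliography}

\end{document}
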